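\documentclass{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{mathrsfs}
\usepackage{cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Leader-Driven Opinion Polarization in Structurally Balanced Networks, With a Corrected Consensus Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shi, Cheng, Shao, Wang and Sheng studied a signed social network in which followers update asynchronously, with trust and distrust levels that vary between positive bounds, while a leader keeps a fixed opinion. By estimating long products of matrices, they proved that the opinions polarize if the network is structurally balanced and has a spanning tree rooted at the leader. This paper proves that theorem in a few lines: if a follower has the largest asymptotic error, then so has its parent in the tree, whereas the leader has no error. The proof quotes no convergence theorem, and it needs neither positive self-confidence nor a bound on the time between updates. A second short argument gives consensus under their DeGroot-style rule, provided that a spanning tree of trust edges is rooted at the leader and the distrust obeys an explicit bound. Their consensus theorem is false as printed because of one constant, and its corrected form follows from this argument. Exact examples establish this failure and show that the opinions need not converge on unbalanced networks.
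\end{abstract}

\section{Introduction}\label{section:1}

In the DeGroot model \cite{DeGroot}, each agent repeatedly replaces its opinion by an average of the opinions that it hears. Altafini \cite{Altafini} represented distrust by negative weights and showed that a strongly connected, structurally balanced network splits into two camps with opposite opinions. Discrete-time versions of this phenomenon were examined in \cite{Xia,Modulus}.

Shi \emph{et al.} \cite{Source} combined the signed model with a leader, asynchronous updates, and weights that depend on opinion differences. Their first and basic result \cite[Theorem 1]{Source} concerns a structurally balanced network with a spanning tree rooted at the leader. It says that the leader's camp converges to the leader's opinion and the other camp to its negative, provided that the followers have positive self-confidence and update at least once in every $h$ steps. Their Theorem 2 addresses networks that need not be balanced, and their Theorem 3 addresses consensus under a second interaction rule. All references to \cite{Source} are to its arXiv version.

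The proofs in \cite{Source} cut time into windows of length $ph$, where $p$ is the depth of the tree. They then bound entries and row sums of matrix products, moving along one tree edge in each subwindow. This method is developed in \cite{SubSuper}, and matrix products remain the tool in the later papers \cite{Quasi,Delays}. After a change of signs, the polarization theorem can also be deduced from the general consensus theorems of \cite{Blondel,Moreau}. That deduction moves the tracking of influence through time windows into the quoted theorem, and it keeps both extra hypotheses. A further route is offered by the theory of asynchronous iterations \cite{Chazan,BT}, where one first constructs a weighted maximum norm in which the updates contract.

The purpose of this paper is to prove the polarization theorem without any of these constructions, and to treat the other two theorems of \cite{Source} with similar economy. The contributions are the following.
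\begin{enumerate}
\item[I)] Theorem \ref{theorem:1} contains \cite[Theorem 1 and Corollary 1]{Source} at full strength. Its proof takes upper limits in one scalar inequality. It involves no matrix products, time windows or weighted norms. Zero self-confidence is allowed, and each follower only has to update infinitely often.

\item[II)] For the second rule, Theorem \ref{theorem:3} gives consensus when there is a spanning tree of trust edges rooted at the leader and the distrust satisfies inequality (\ref{eq:cond}). This inequality involves neither $h$ nor the self-confidence levels. The proof examines a single update with one explicit weight vector.

\item[III)] Theorems 2 and 3 of \cite{Source} cannot be proved as printed, and we give a counterexample to each. The limits asserted in the former need not exist; Theorem \ref{theorem:2} proves what remains of it. The constant $\sigma$ in the latter is not always the lower bound that its proof requires; Corollary \ref{corollary:1} proves the theorem with a valid lower bound.
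\end{enumerate}

The underlying ideas are classical. The change of signs is Altafini's \cite{Altafini}. Passing to absolute values to obtain an averaging inequality is the approach of Proskurnikov, Calafiore and Cao \cite{Modulus,RAI}. Taking upper limits in a recursive inequality is a standard device, and the last step of Theorem \ref{theorem:1} is the usual proof of the discrete maximum principle \cite{Doyle}. Theorem \ref{theorem:3} uses the shrinking boxes of \cite{Chazan,BT}. Its closest precursor known to us is Tseng's contraction estimate for Markov decision problems \cite{Tseng}, in which the weight of a state depends on its distance to the absorbing state. Tight estimates in terms of tree depth for stochastic matrices appear in \cite{Angeli}. What this paper adds is the application of these ideas to the model of \cite{Source}, a choice of weights suited to absolute row sums above one, and the corrections. None of the cited results is used in the proofs.

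Section~\ref{section:2} fixes the terminology and Section~\ref{section:3} recalls the model. Polarization is treated in Section~\ref{section:4} and consensus in Section~\ref{section:5}. Section~\ref{section:6} contains the examples, and Section~\ref{section:7} concludes.

\section{Preliminaries}\label{section:2}

\subsection{Notations}

Inequalities between vectors are read componentwise, and $\|z\|=\max_j|z_j|$. A sum over $j$ runs from $1$ to $n$.

\subsection{A supporting lemma}

\begin{lemma}\label{lemma:1}
Let $b,z\in\mathbb{R}^n$ be nonnegative. If $\sum_jb_j\leq\lambda$ and $b_k\geq\epsilon$, then
\[
\sum_jb_jz_j\leq\epsilon z_k+(\lambda-\epsilon)\|z\|.
\]
\end{lemma}

\begin{IEEEproof}
After $\epsilon z_k$ is subtracted from the sum, the remaining coefficients are nonnegative and total at most $\lambda-\epsilon$.
\end{IEEEproof}

\subsection{Signed social network}

The agents $v_1,\ldots,v_n$, $n\geq2$, are the nodes of a fixed signed digraph $\mathscr{G}$. If there is an edge from $v_j$ to $v_i$, then $a_{ij}=1$ when $v_i$ trusts $v_j$ and $a_{ij}=-1$ when $v_i$ distrusts $v_j$. If there is no such edge, then $a_{ij}=0$. The leader $v_n$ has no incoming edges, and the other agents are the followers.

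Given a spanning tree rooted at the leader, we write $v_{\pi(i)}$ for the parent of follower $v_i$, so that $a_{i\pi(i)}\neq0$. The depth $p$ is the largest distance in the tree from the leader to a follower.

\begin{definition}\label{definition:1}
The digraph $\mathscr{G}$ is \emph{structurally balanced} if there are signs $d_1,\ldots,d_n\in\{1,-1\}$ with $d_n=1$ such that $a_{ij}=d_id_j$ whenever $a_{ij}\neq0$.
\end{definition}

The two camps are $\{v_i\mid d_i=1\}$ and $\{v_i\mid d_i=-1\}$. We allow the second one to be empty.

\subsection{Asynchronous interaction}

Follower $v_i$ updates at the times in an arbitrary \emph{infinite} set $S_i=\{s^i_0<s^i_1<\cdots\}$ of nonnegative integers. In \cite{Source} it is also required that, for some positive integer $h$,
\begin{equation}\label{eq:h}
s^i_0=0,\qquad s^i_{k+1}-s^i_k\leq h\quad\text{for all }i,k.
\end{equation}
Here (\ref{eq:h}) is needed only for rates of convergence.

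\section{Model formulation}\label{section:3}

The leader holds the constant opinion $x_n[t]=c$. Follower $v_i$ has a self-confidence level $\theta_i\in[0,1)$, and its opinion $x_i[t]\in\mathbb{R}$ obeys
\begin{equation}\label{eq:model}
x_i[t+1]=
\begin{cases}
\theta_ix_i[t]+(1-\theta_i)u_i[t], & t\in S_i,\\
x_i[t], & t\notin S_i.
\end{cases}
\end{equation}
The smallest and largest levels among the followers are $\theta_{\min}$ and $\theta_{\max}$. The edge from $v_j$ to $v_i$ carries a trust or distrust level $f_{ij}(t)$, and we put $f_{ij}(t)=0$ if the edge is absent. The following is assumed throughout.

\begin{assumption}\label{assumption:1}
There are positive constants $\underline{f}^{\pm}$, $\overline{f}^{\pm}$ such that $\underline{f}^{+}\leq f_{ij}(t)\leq\overline{f}^{+}$ on trust edges and $\underline{f}^{-}\leq f_{ij}(t)\leq\overline{f}^{-}$ on distrust edges, for all $t$.
\end{assumption}

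\begin{remark}\label{remark:1}
In \cite{Source}, $f_{ij}(t)$ is a function of $|x_j[t]-x_i[t]|$ that is nonincreasing on trust edges and nondecreasing on distrust edges. Assumptions 1 and 2 of that paper imply ours, with
\begin{align*}
\underline{f}^{+}&=\min\{\underline{\alpha},\underline{\beta}\}, &
\overline{f}^{+}&=\max\{\overline{\alpha},\overline{\beta}\},\\
\underline{f}^{-}&=\min\{\underline{\iota},\underline{\kappa}\}, &
\overline{f}^{-}&=\max\{\overline{\iota},\overline{\kappa}\}
\end{align*}
in its notation. The way in which the levels depend on the opinions plays no part in our proofs.
\end{remark}

The Altafini-style interaction rule is
\begin{equation}\label{eq:ruleA}
u_i[t]=\sum_jq_{ij}(t)x_j[t],\qquad
q_{ij}(t)=\frac{a_{ij}f_{ij}(t)}{\sum_{k}f_{ik}(t)}.
\end{equation}
Its coefficients satisfy
\begin{equation}\label{eq:q}
\sum_j|q_{ij}(t)|=1,\qquad |q_{ij}(t)|\geq\epsilon\ \text{ if }a_{ij}\neq0,
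\end{equation}
where $\epsilon=\min\{\underline{f}^{+},\underline{f}^{-}\}/(n\max\{\overline{f}^{+},\overline{f}^{-}\})\in(0,1)$.

\section{Discussion on opinion polarization}\label{section:4}

The following is the polarization theorem of \cite{Source}, without the hypotheses $\theta_i\neq0$ and (\ref{eq:h}).

\begin{theorem}\label{theorem:1}
Let the opinions evolve by (\ref{eq:model}) and (\ref{eq:ruleA}) under Assumption \ref{assumption:1}, each follower updating infinitely often. If $\mathscr{G}$ is structurally balanced and has a spanning tree rooted at the leader, then $\lim_{t\to\infty}x_i[t]=d_ic$ for every $i$.
\end{theorem}

\begin{IEEEproof}
\emph{Part I:} Let $e_i[t]=|x_i[t]-d_ic|$, so that $e_n[t]=0$. Structural balance gives $q_{ij}(t)d_j=d_i|q_{ij}(t)|$, and hence
\[
u_i[t]-d_ic=\sum_jq_{ij}(t)\big(x_j[t]-d_jc\big).
\]
By (\ref{eq:q}) and Lemma \ref{lemma:1}, for $t\in S_i$,
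\begin{equation}\label{eq:error}
\begin{aligned}
e_i[t+1]\leq{}&\theta_ie_i[t]\\
&+(1-\theta_i)\big(\epsilon e_{\pi(i)}[t]+(1-\epsilon)\|e[t]\|\big).
\end{aligned}
\end{equation}

\emph{Part II:} By (\ref{eq:error}), $\|e[t]\|$ never increases. Let $M$ be its limit and let $L_i=\limsup_{t\to\infty}e_i[t]$, so that $M=\max_iL_i$. Since $e_i$ is constant between updates, $L_i$ is also the upper limit of $e_i[t+1]$ along the infinite set $S_i$. Take upper limits in (\ref{eq:error}), subtract $\theta_iL_i$, and divide by $1-\theta_i$. This gives
\[
L_i\leq\epsilon L_{\pi(i)}+(1-\epsilon)M
\]
for every follower. Thus $L_i=M$ forces $L_{\pi(i)}=M$. Starting from an agent with $L_i=M$ and climbing the tree, we arrive at $M=L_n=0$.
\end{IEEEproof}

\begin{remark}\label{remark:2}
In \cite{Source}, the leader's influence is followed through time. Positive self-confidence keeps it alive at one agent until the next agent updates, and (\ref{eq:h}) limits the wait. The proof above removes time before it uses the tree. The order of the updates therefore never enters, and both hypotheses disappear together with the estimates that needed them.
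\end{remark}

\section{Discussion on opinion consensus}\label{section:5}

Opinion consensus means that $x_i[t]\to c$ for all $i$. We first record what rule (\ref{eq:ruleA}) gives when structural balance is not assumed.

\begin{theorem}\label{theorem:2}
Keep all hypotheses of Theorem \ref{theorem:1} except structural balance. Then $\limsup_{t\to\infty}|x_i[t]|\leq|c|$ for every $i$. In particular, if $x_i[t]$ has a limit, it is a convex combination of $c$ and $-c$. If moreover $c\neq0$ and $\mathscr{G}$ has a distrust edge, then consensus is not reached.
\end{theorem}

\begin{IEEEproof}
Let $e_i[t]=\max\{|x_i[t]|-|c|,0\}$. Since
\[
|u_i[t]|-|c|\leq\sum_j|q_{ij}(t)|\big(|x_j[t]|-|c|\big)\leq\sum_j|q_{ij}(t)|e_j[t],
\]
these errors also satisfy (\ref{eq:error}), and $e_n[t]=0$. Part II above applies word for word and gives $e[t]\to0$.

Suppose that consensus is reached, $c\neq0$, and $v_i$ distrusts some agent. Along $S_i$, (\ref{eq:model}) gives $u_i[t]\to c$, while (\ref{eq:ruleA}) gives $u_i[t]-c\sum_jq_{ij}(t)\to0$. Hence $\sum_jq_{ij}(t)\to1$ along $S_i$. This is impossible, because (\ref{eq:q}) implies $\sum_jq_{ij}(t)\leq1-2\epsilon$.
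\end{IEEEproof}

Theorem 2 of \cite{Source} also asserts that the limits exist, which Section~\ref{section:6A} disproves. The distrust edge is tacitly assumed there. It is needed, since otherwise Theorem \ref{theorem:1} gives consensus.

To reach consensus in spite of distrust, Shi \emph{et al.} use the DeGroot-style rule
\begin{equation}\label{eq:ruleD}
u_i[t]=\sum_jr_{ij}(t)x_j[t],\qquad
r_{ij}(t)=\frac{a_{ij}f_{ij}(t)}{\sum_{k}a_{ik}f_{ik}(t)}.
\end{equation}
Now $\sum_jr_{ij}(t)=1$, but $\sum_j|r_{ij}(t)|$ may exceed one, so the largest error may grow. We compensate by allowing a larger error to agents that lie deeper in the tree.

\begin{theorem}\label{theorem:3}
Let the opinions evolve by (\ref{eq:model}) and (\ref{eq:ruleD}), with positive denominators and each follower updating infinitely often. Let $\mathscr{G}$ have a spanning tree of trust edges, rooted at the leader and of depth $p$. Suppose that constants $\epsilon>0$ and $\eta\geq0$ satisfy
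\begin{equation}\label{eq:r}
r_{i\pi(i)}(t)\geq\epsilon,\qquad\sum_j|r_{ij}(t)|\leq1+\eta
\end{equation}
for all followers $v_i$ and all $t\in S_i$. Put $W=1+\epsilon+\cdots+\epsilon^{p-1}$. If
\begin{equation}\label{eq:cond}
\delta:=\epsilon^p-\eta W>0,
\end{equation}
then consensus is reached. If (\ref{eq:h}) also holds, then the errors $e_i[t]=|x_i[t]-c|$ satisfy
\begin{equation}\label{eq:rate}
\|e[t]\|\leq W\rho^{\lfloor t/h\rfloor}\|e[0]\|,\qquad
\rho=1-\frac{(1-\theta_{\max})\delta}{W}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $\sum_jr_{ij}(t)=1$, for $t\in S_i$ we have
\begin{equation}\label{eq:errorD}
e_i[t+1]\leq\theta_ie_i[t]+(1-\theta_i)\sum_j|r_{ij}(t)|e_j[t].
\end{equation}
Define weights down the tree by
\begin{equation}\label{eq:w}
w_n=0,\qquad w_i=1+\epsilon w_{\pi(i)}.
\end{equation}
Then $w_i\geq1$ for the followers and $\|w\|=W$. Lemma \ref{lemma:1} and the identity $(1-\epsilon)W=1-\epsilon^p$ give
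\begin{equation}\label{eq:drift}
\sum_j|r_{ij}(t)|w_j\leq\epsilon w_{\pi(i)}+(1+\eta-\epsilon)W=w_i-\delta.
\end{equation}
In particular $\delta\leq W$, so $0\leq\rho<1$.

Suppose that $e[t]\leq Cw$ for some $C\geq0$. By (\ref{eq:errorD}) and (\ref{eq:drift}), a follower that updates at time $t$ obtains
\[
e_i[t+1]\leq C\big(w_i-(1-\theta_i)\delta\big)\leq\rho Cw_i,
\]
and the other agents keep their errors. Hence the bound $e\leq Cw$ persists, and each follower satisfies $e_i\leq\rho Cw_i$ at all times after its next update. Once every follower has updated, $C$ can therefore be replaced by $\rho C$. Starting with $C=\|e[0]\|$ and repeating, we get $e[t]\to0$. Under (\ref{eq:h}) each repetition takes at most $h$ steps, which gives (\ref{eq:rate}).
\end{IEEEproof}

\begin{remark}\label{remark:3}
The errors in Theorems \ref{theorem:1} and \ref{theorem:2} satisfy (\ref{eq:errorD}) with $q_{ij}$ in place of $r_{ij}$. Under (\ref{eq:h}), the same proof shows that they obey (\ref{eq:rate}), with $\eta=0$ and the $\epsilon$ of (\ref{eq:q}).
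\end{remark}

It remains to recover the criterion of \cite{Source}. Let $N^+_{\min}$ and $N^+_{\max}$ be the smallest and largest numbers of agents that a follower trusts, and define $N^-_{\min}$ and $N^-_{\max}$ likewise for distrust. The denominators in (\ref{eq:ruleD}) lie between
\begin{align*}
\underline{D}&=N^+_{\min}\underline{f}^{+}-N^-_{\max}\overline{f}^{-},\\
\overline{D}&=N^+_{\max}\overline{f}^{+}-N^-_{\min}\underline{f}^{-}.
\end{align*}
When $\underline{D}>0$, we put, as in \cite{Source},
\[
l=1+2(1-\theta_{\min})N^-_{\max}\overline{f}^{-}/\underline{D}.
\]

\begin{corollary}\label{corollary:1}
Let the opinions evolve by (\ref{eq:model}) and (\ref{eq:ruleD}) under Assumption \ref{assumption:1}, with $\underline{D}>0$ and each follower updating infinitely often. Let $\mathscr{G}$ have a spanning tree of trust edges, rooted at the leader and of depth $p$. Let $\sigma\in[0,1]$ satisfy
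\begin{equation}\label{eq:sigma}
\sigma\leq(1-\theta_i)r_{i\pi(i)}(t)
\end{equation}
for all followers $v_i$ and all $t\in S_i$. If $l^{ph}-\sigma^{ph}<1$ for some positive integer $h$, then consensus is reached. One may always take
\begin{equation}\label{eq:sigmagood}
\sigma=\min\big\{\theta_{\min},\,(1-\theta_{\max})\underline{f}^{+}/\overline{D}\big\}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
The value (\ref{eq:sigmagood}) is admissible because $r_{i\pi(i)}(t)\geq\underline{f}^{+}/\overline{D}$. Since $l\geq1$, the hypothesis forces $\sigma>0$. The negative coefficients $r_{ij}(t)$ of a follower have total modulus at most $N^-_{\max}\overline{f}^{-}/\underline{D}$, and all its coefficients sum to one. Thus (\ref{eq:r}) holds with
\[
\eta=\frac{l-1}{1-\theta_{\min}},\qquad
\epsilon=\frac{\sigma}{1-\theta_{\min}}\geq\sigma.
\]
By $\sigma\leq1$ and Bernoulli's inequality,
\[
\frac{\eta W}{\epsilon^p}
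=\frac{l-1}{\sigma}\sum_{k=0}^{p-1}\epsilon^{-k}
\leq\frac{p(l-1)}{\sigma^p}
\leq\frac{l^{ph}-1}{\sigma^{ph}}<1.
\]
This is (\ref{eq:cond}), so Theorem \ref{theorem:3} applies.
\end{IEEEproof}

\begin{remark}\label{remark:4}
In place of (\ref{eq:sigmagood}), Theorem 3 of \cite{Source} prints the value
\begin{equation}\label{eq:sigmabad}
\sigma_0=\min\bigg\{\theta_{\min},\,
\frac{(1-\theta_{\max})\underline{f}^{+}}{N^+_{\max}\underline{f}^{+}-N^-_{\min}\overline{f}^{-}}\bigg\},
\end{equation}
whose denominator has the upper and lower bounds on the levels interchanged. The proof there asserts (\ref{eq:sigma}) for $\sigma_0$ and relies on it. Corollary \ref{corollary:1} proves the printed theorem in every case where that assertion is true. Section~\ref{section:6B} shows that the theorem can fail otherwise.
\end{remark}

\section{Examples}\label{section:6}

The following examples are verified by hand. All their weight functions satisfy Assumptions 1 and 2 of \cite{Source}, in which the monotonicity inequalities are not strict.

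\subsection{A network with oscillating opinions}\label{section:6A}

Use rule (\ref{eq:ruleA}) with $n=4$, $c=1$, $\theta_i=1/2$ and $h=1$. Each follower trusts the leader with level $1$. In addition, $v_2$ distrusts $v_1$ with level $1$, and $v_3$ distrusts $v_2$ with level $g(|x_2-x_3|)$, where
\[
g(y)=\min\big\{4,\max\{1/4,4^{10y-5}\}\big\}.
\]
Start from $(x_1,x_2,x_3)=(1,0,2/5)$. Then $x_1[t]=1$ and $x_2[t]=0$ for all $t$, and
\[
x_3[t+1]=\frac12\bigg(x_3[t]+\frac{1}{1+g(|x_3[t]|)}\bigg).
\]
Since $g(2/5)=1/4$ and $g(3/5)=4$, the opinion $x_3[t]$ alternates between $2/5$ and $3/5$. The hypotheses of \cite[Theorem 2]{Source} hold, but the limit does not exist. Followers that fluctuate within an interval spanned by the leaders' opinions were described for switching signed networks in \cite{Meng}.

\subsection{A network with diverging opinions}\label{section:6B}

Use rule (\ref{eq:ruleD}) with $n=3$, $c=0$, $\theta_i=1/2$ and $h=1$. Agent $v_1$ trusts the leader with level $1$ and $v_2$ with level $99$. Agent $v_2$ trusts $v_1$ with level $1$ and distrusts the leader with level $1/50$. The tree $v_3\to v_1\to v_2$ consists of trust edges and has $p=2$. We have $\underline{f}^{+}=1$, $\overline{f}^{-}=1/50$, $N^+_{\min}=N^-_{\max}=1$, $N^+_{\max}=2$ and $N^-_{\min}=0$. Therefore $\underline{D}=49/50$, $l=50/49$, $\sigma_0=1/4$, and
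\[
l^2-\sigma_0^2=1+\frac{99}{2401}-\frac1{16}<1.
\]
All hypotheses of \cite[Theorem 3]{Source} hold. However,
\begin{align*}
x_1[t+1]&=\tfrac12\big(x_1[t]+\tfrac{99}{100}x_2[t]\big),\\
x_2[t+1]&=\tfrac12\big(x_2[t]+\tfrac{50}{49}x_1[t]\big).
\end{align*}
For positive initial opinions, the inequality of arithmetic and geometric means yields
\[
x_1[t+1]\,x_2[t+1]\geq\sqrt{99/98}\;x_1[t]\,x_2[t],
\]
so the opinions are unbounded. Here (\ref{eq:sigma}) fails for $\sigma_0$, because $(1-\theta_1)r_{13}=1/200$.

\subsection{Sharpness of the consensus condition}\label{section:6C}

Let $0<\epsilon\leq1$, $\eta>0$ and $p\geq1$ be such that $\delta\leq0$. Attach to the leader four directed paths of $p$ followers each, labeled $(m,s)$ with $m\in\{1,2\}$ and $s\in\{1,-1\}$. A follower on path $(m,s)$ trusts its parent with level $\epsilon$, trusts the last agent of path $(3-m,s)$ with level $1-\epsilon+\eta/2$, and distrusts the last agent of path $(m,-s)$ with level $\eta/2$. Every denominator in (\ref{eq:ruleD}) equals one, and (\ref{eq:r}) holds with equality.

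Let $s_i$ be the sign of the path containing $v_i$. Take $c=0$ and $x_i[0]=s_iw_i$, with $w$ from (\ref{eq:w}). Whenever $s_jx_j[t]\geq w_j$ for all followers,
\[
s_iu_i[t]\geq\epsilon w_{\pi(i)}+(1+\eta-\epsilon)W=w_i-\delta\geq w_i.
\]
By induction, $s_ix_i[t]\geq w_i\geq1$ for all $t$, whatever the update times and self-confidence levels. Thus, for $0<\epsilon\leq1$, no weaker condition on $\epsilon$, $\eta$ and $p$ alone can replace (\ref{eq:cond}) in Theorem \ref{theorem:3}.

\section{Conclusion}\label{section:7}

On a structurally balanced network with a spanning tree rooted at the leader, the polarization theorem of \cite{Source} reduces to the maximum principle for the upper limits of the errors. Apart from the structure of the network, this argument needs only positive bounds on the trust and distrust levels and infinitely many updates by each follower. For the DeGroot-style rule, the weights $w_i=1+\epsilon w_{\pi(i)}$ on a spanning tree of trust edges give consensus under (\ref{eq:cond}). That condition is implied by the criterion of \cite{Source} once the constant $\sigma$ is corrected.

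\end{document}
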